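\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\begin{document}

\title{Change-Time Privacy in Stable MIMO Systems with Stationary\\ Gaussian Noise: Beyond the Chapman-Robbins Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An eavesdropper on a linear system may try to learn when a step input was applied. Alisic, Molinari, Par\'e and Sandberg bounded the variance of such an estimate from below, using the Chapman-Robbins inequality under white noise. Here, for stable systems observed over the whole time axis, that bound is replaced by the exact minimum variance. The noise may be any stationary Gaussian sequence with a spectrum bounded above and away from zero. For a steady-state signal-to-noise ratio $0<\rho\le1$, the minimum variance of unbiased estimators is then maximized over all such spectra with a given covariance. The optimum is $\e^{\pi^2/\rho}$ up to constant factors, and an explicit spectrum reaches it. In comparison, white noise gives $2/\rho^2$ as $\rho\to0$, and the Chapman-Robbins bound never exceeds order $\e^{\pi^4/(16\rho)}$. The new lower bound also holds for biased estimators and finite horizons, within explicit limits. Finally, the trade-off between noise power and the privacy of the worst input direction is found up to constant factors.
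\end{abstract}

\section{Introduction}\label{sec:intro}

The sensors that allow a building or a power network to be controlled also record what its users do. Often, the sensitive information is the time of an event, such as the moment a resident leaves home. An operator who cannot rule out eavesdropping may mask the measurements with noise. Since noise is costly, the operator needs to know how much protection a given amount of it can provide.

Protection has been quantified in several ways. Differential privacy was brought to dynamical systems in~\cite{leny}, Fisher information is the criterion in~\cite{farokhi}, and the difficulty of detecting a change online is the criterion in~\cite{russo}. Alisic, Molinari, Par\'e and Sandberg instead use the smallest variance with which the time of a step input can be estimated. They bounded this variance from below with the Chapman-Robbins (CR) inequality~\cite{cr}, first for scalar signals~\cite{siso} and then for multiple-input-multiple-output (MIMO) systems~\cite[Theorem~1]{source}. Both papers assume white measurement noise. The tightness of the bound is left open in~\cite{siso}, and process noise is left open in both.

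The CR bound compares the true change time with one alternative. Barankin showed that using all alternatives at once gives the exact minimum variance~\cite{barankin}, and Swerling evaluated this minimum by Fourier analysis for the delay of a waveform in Gaussian noise~\cite{swerling}. Our Theorem~\ref{thm:exact} adapts their approach. Barankin bounds for change points in independent sequences appear in~\cite{ferrari,larosa}. For independent noise, the localization error is known to scale as the inverse of the signal-to-noise ratio (SNR); see, for example,~\cite{verzelen}.

The idea that correlated noise hides steps much better than white noise comes from private continual counting~\cite{dwork,fhu}. There, a window of length $T$ is protected with a noise variance of order $\log^2T$, which points to exponential growth of privacy in the noise power. Those guarantees concern pairs of inputs. We will see that the pairwise CR bound gives the wrong exponent for the variance.

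The main result of this paper, Theorem~\ref{thm:main}, concerns stable systems with a steady-state SNR $0<\rho\le 1$. Without changing the covariance of the individual noise samples, the defender can force a variance of order $\e^{\pi^2/\rho}$, provided that the horizon is long enough and the bias is not too large. Against unbiased estimators that see the whole output, no stationary Gaussian noise with a spectrum bounded above and away from zero does better by more than a constant factor. This converse rests on an inequality for the Fisher information of infinitely divisible laws, Lemma~\ref{lem:fisher}. Other upper bounds on the Fisher information of sums can be found in~\cite{bobkov}, but to our knowledge Lemma~\ref{lem:fisher} and Theorem~\ref{thm:main} are new. We also show that, in the white-noise model of~\cite{source}, the CR bound can be too small by a factor of the order of the horizon.

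Section~\ref{sec:prob} gives the model and poses two questions, which are answered in Section~\ref{sec:results}. Section~\ref{sec:num} evaluates the results on a simple system. The longer proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:prob}

Consider the system
\begin{equation}\label{eq:model}
M:\begin{cases}x_{k+1}=Ax_k+Bu_k,\\ \hspace{11pt}y_k=Cx_k+e_k,\end{cases}
\qquad
u_k=\begin{cases}0,&k<k^*,\\ u,&k\ge k^*,\end{cases}
\end{equation}
where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and $u\in\mathbb R^p$. All eigenvalues of $A$ lie in the open unit disc, the system is at rest before the step, and $G(z)=C(zI-A)^{-1}B$. The attacker knows everything except $k^*\in\T$ and observes $Y=\{y_k\}_{k\in\T}$. We treat both a \emph{finite horizon}, $\T=\{0,\dots,N\}$, and the \emph{full record}, $\T=\mathbb Z$.

The noise is assumed to be \emph{admissible}. By this we mean that it is zero-mean, stationary and Gaussian, with
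\[
\E[e_ke_l^\top]=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\omega)\e^{i\omega(k-l)}\dd\omega ,
\]
where $\Phi$ and $\Phi^{-1}$ are bounded. The covariance of one sample is $\Sigma_e=\E[e_ke_k^\top]$. White noise has $\Phi\equiv\Sigma_e$. Independent white Gaussian process noise in steady state is also covered, since it adds a bounded positive semidefinite term to $\Phi$. The steady-state SNR is
\[
\rho=u^\top G(1)^\top\Sigma_e^{-1}G(1)u .
\]

We use the notion of privacy from~\cite{source}, with the bias prescribed as in the main theorem of that paper.

\begin{defi}\label{def:priv}
The privacy $\V^g_\T$ is the infimum of $\Var(\psi|k^*)$ over all real-valued estimators $\psi(Y)$ with $\E[\psi|t]=t+g(t)$ for every $t\in\T$. It is infinite if there is no such estimator.
\end{defi}

Let $h_k=CA^{k-1}Bu$ for $k\ge1$ and $h_k=0$ otherwise. The noise-free outputs for two change times $s\le t$ differ by the square-summable sequence $\delta_k=\sum_{l=s}^{t-1}h_{k-l}$, $k\in\T$. With $\Gamma_\T$ the covariance operator of $\{e_k\}_{k\in\T}$, put $D_\T(s,t)=D_\T(t,s)=\delta^\top\Gamma_\T^{-1}\delta$. The CR bound is
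\begin{equation}\label{eq:cr}
\V_\T^g\ \ge\ \B^g_\T:=\sup_{t\in\T,\ t>k^*}\frac{(t-k^*+g(t)-g(k^*))^2}{\e^{D_\T(k^*,t)}-1}.
\end{equation}
For white noise and a finite horizon, this is~\cite[Theorem~1]{source}. From now on, we use the subscript $N$ for a finite horizon and no subscript for the full record, and we omit $g$ when $g=0$.

\begin{prob}\label{prob:1}
What is the exact value of the privacy, and how far from it is the bound~\eqref{eq:cr}?
\end{prob}

The distortion of each measurement is set by $\Sigma_e$, which leaves the correlation in time free. This leads to a design question.

\begin{prob}\label{prob:2}
For a given $\Sigma_e$, what is the largest lower bound on the variance that the defender can enforce by choosing $\Phi$?
\end{prob}

We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$.

\section{Main Results}\label{sec:results}

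We begin with Barankin's theorem~\cite{barankin}, in a form suited to~\eqref{eq:model}. For $s,t\in\T$, let
\[
R_{st}=\e^{-D_\T(s,t)/2},\qquad d_t=(t-k^*+g(t)-g(k^*))R_{tk^*}.
\]

\begin{lem}\label{lem:bar}
With the supremum taken over finitely supported real $c$, and $0/0=0$,
\begin{equation}\label{eq:bar}
\V_\T^g=\sup_c\frac{(c^\top d)^2}{c^\top Rc}.
\end{equation}
If this value is finite, then some estimator attains it.
\end{lem}

\begin{proof}
Let $P_t$ be the law of $Y$ for change time $t$, and let $Z_t=R_{tk^*}\,\mathrm dP_t/\mathrm dP_{k^*}$. The Gaussian likelihood ratio formula gives $\E[Z_sZ_t|k^*]=R_{st}$. An estimator with finite variance has bias $g$ if and only if $\xi=\psi-k^*-g(k^*)$ satisfies $\E[\xi Z_t|k^*]=d_t$ for all $t$, and then its variance is $\E[\xi^2|k^*]$. The Cauchy-Schwarz inequality for $\xi$ and $\sum c_tZ_t$ gives ``$\ge$''. If the supremum is finite, then it is the squared norm of the linear functional $\sum c_tZ_t\mapsto c^\top d$, and the Riesz representer of this functional is a $\xi$ that attains it.
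\end{proof}

The bound~\eqref{eq:cr} corresponds to vectors $c$ supported on $\{k^*,t\}$. Note also that the Cauchy-Schwarz step only uses the bias at $k^*$ and on the support of $c$. Since a finite-horizon estimator is a function of the full record,
\begin{equation}\label{eq:finite}
\V_N^g\ge\frac{(c^\top d)^2}{c^\top Rc}\quad\text{with the full-record $R$ and $d$, if $c$ is supported on $\{0,\dots,N\}$.}
\end{equation}

On the full record, $R$ is a Toeplitz matrix. Define the even functions
\[
\sigma(\omega)=u^\top G(\e^{i\omega})^*\Phi(\omega)^{-1}G(\e^{i\omega})u,\qquad
\lambda(\omega)=\frac{\sigma(\omega)}{8\pi\sin^2(\omega/2)},\qquad
\kappa_\tau(\omega)=2\left|\sin\frac{\tau\omega}{2}\right| .
\]
By Parseval's identity, $D(s,s+\tau)$ equals
\begin{equation}\label{eq:D}
D(\tau)=\frac1{2\pi}\int_{-\pi}^\pi\sigma(\omega)\frac{\sin^2(\tau\omega/2)}{\sin^2(\omega/2)}\dd\omega=2\int_0^\pi\kappa_\tau^2\lambda\dd\omega .
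\end{equation}
Hence $R_{st}=r_\lambda(s-t)$, where
\begin{equation}\label{eq:r}
r_\lambda(\tau)=\exp\Big(-\int_{-\pi}^{\pi}(1-\cos\tau\omega)\lambda(\omega)\dd\omega\Big).
\end{equation}
For any even $\lambda\ge0$ with $\int\omega^2\lambda<\infty$, the L\'evy-Khintchine formula~\cite{sato} says that~\eqref{eq:r} is the characteristic function of a random variable $X_\lambda$ with L\'evy density $\lambda$. The answer to the first part of Problem~\ref{prob:1} is the Fisher information of $X_\lambda$ modulo $2\pi$.

\begin{thm}\label{thm:exact}
Let $G(1)u\neq0$. Then $f(\omega)=\sum_{\tau\in\mathbb Z}r_\lambda(\tau)\e^{i\tau\omega}$ is positive and real analytic, and for every bounded bias $g$,
\begin{equation}\label{eq:exact}
\V^g=\frac1{2\pi}\int_{-\pi}^\pi\frac{\big|\sum_td_t\e^{it\omega}\big|^2}{f(\omega)}\dd\omega,
\qquad\text{in particular}\qquad
\V=\frac1{2\pi}\int_{-\pi}^\pi\frac{f'(\omega)^2}{f(\omega)}\dd\omega .
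\end{equation}
As $k^*\to\infty$ and $N-k^*\to\infty$, we have $\liminf\V_N\ge\V$. If, in addition, $CBu\ne0$ and $G(z)u\ne0$ for all $|z|\ge1$, then $\V_N\to\V$.
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

We will also need a version of this quantity that requires no smoothness. Let
\begin{equation}\label{eq:I}
\mathcal I(\lambda)=\sup_{\varphi}\frac{|\E\varphi'(X_\lambda)|^2}{\E|\varphi(X_\lambda)|^2},
\end{equation}
where $\varphi(x)=\sum c_\tau\e^{i\tau x}$ ranges over trigonometric polynomials. Splitting $c$ into real and imaginary parts shows that real coefficients suffice. Thus Lemma~\ref{lem:bar} gives $\V=\mathcal I(\lambda)$ for every $u$. Furthermore,
\begin{equation}\label{eq:mono}
\lambda_1\le\lambda_2\quad\Longrightarrow\quad\mathcal I(\lambda_2)\le\mathcal I(\lambda_1).
\end{equation}
Indeed, $X_{\lambda_2}$ is distributed as $X_{\lambda_1}+X'$ with $X'$ independent, so one may apply~\eqref{eq:I} to $\varphi(\cdot+X')$ and then use Jensen's inequality.

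\subsection{White Noise}

The second part of Problem~\ref{prob:1} is considered first for the noise model of~\cite{source}. The size of the gap depends on whether the step is visible in steady state.

\begin{prop}\label{prop:white}
Let the noise be white.
\begin{enumerate}
\item[(a)] Let $G(1)u\ne0$, and scale $\Sigma_e$ so that $\rho\to0$. Then $\rho^2\V\to2$, while $\rho^2\B\to\max_{x>0}x^2/(\e^x-1)\approx0.648$.
\item[(b)] Let $G(1)u=0$ and $h\not\equiv0$. Put $\bar y_k=\sum_{l\le k}h_l$ and $a_\tau=\sum_k\bar y_k^\top\Sigma_e^{-1}\bar y_{k+\tau}$. Then $\beta=\sum_{\tau\in\mathbb Z}(\e^{a_\tau}-1)$ is positive and finite. If $|g|$ is bounded independently of $N$, then, uniformly in $0\le k^*\le N-n$,
\[
\V_N^g\ge\frac{\e^{-a_0}}{12\beta}N^3-O(N^2),\qquad\text{while}\qquad\B_N^g=O(N^2).
\]
\end{enumerate}
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

Thus the CR bound loses a factor of about $3.09$ for weak steps that are visible in steady state, and an unbounded factor for steps that are only visible in the transient. In the second case, the variance eventually exceeds $N^2$, so no estimator with values in $[0,N]$ can keep its bias bounded as $N$ grows.

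\subsection{The Most Private Noise}

We now turn to Problem~\ref{prob:2}. For $W\ge\pi^2$, define $L>5$ and $T>1$ by
\begin{equation}\label{eq:LT}
L+2\log(1+L)=W,\qquad 1+\pi T=\e^L,
\end{equation}
so that $L\asymp W$ and $TL^2\asymp\e^W$. On $[0,\pi]$, let
\begin{equation}\label{eq:q}
q_W(\omega)=\frac{1}{\omega+1/T}\cdot\frac{3+s(\omega)}{1+s(\omega)},\qquad s(\omega)=\log(1+T\omega).
\end{equation}
Changing variables to $s$ gives $\int_0^\pi q_W=W$. The function $q_W$ is a $1/\omega$ spectrum that is flattened below the frequency $1/T$, with a logarithmic correction.

\begin{thm}\label{thm:main}
Let $\Sigma_e\succ0$, $0<\rho\le1$ and $W=\pi^2/\rho$, so that $T\asymp\rho^2\e^{\pi^2/\rho}$. The following statements hold with constants that depend only on $(A,B,C)$, $u/\|u\|$ and $\Sigma_e/\tr\Sigma_e$.
\begin{enumerate}
\item[(a)] The spectrum $\Phi(\omega)=(\rho/\pi)\,q_W(|\omega|)\Sigma_e$ is admissible and has covariance $\Sigma_e$. Under this noise, consider any estimator that uses the full record or a horizon $N\ge k^*+2T$, and whose bias satisfies $|g(t)|\le T/4$ for $k^*\le t\le k^*+2T$. Then
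\[
\Var(\psi|k^*)\gtrsim\e^{\pi^2/\rho}.
\]
\item[(b)] Every admissible spectrum with covariance $\Sigma_e$ has $\V\lesssim\e^{\pi^2/\rho}$.
\item[(c)] With suprema over the admissible spectra with covariance $\Sigma_e$,
\[
\sup_\Phi\V\asymp\e^{\pi^2/\rho},\qquad\sup_\Phi\B\asymp\e^{\pi^4/(16\rho)} .
\]
\end{enumerate}
\end{thm}

The proof needs two lemmas. Call $b:(0,\pi]\to[0,\infty)$ a \emph{profile} if it is continuous, has finitely many zeros, and $b(\omega)-1/\omega$ is bounded. Since $\kappa_1$ is periodic with mean $4/\pi$, integration by parts gives
\begin{equation}\label{eq:mean}
\int_{1/\tau}^{\epsilon}b\dd\omega=\log(\tau\epsilon)+O(1),\qquad
\int_{1/\tau}^{\epsilon}\kappa_\tau b\dd\omega=\frac4\pi\log(\tau\epsilon)+O(1),
\end{equation}
uniformly in $0<1/\tau\le\epsilon\le\pi$. Functions on $(0,\pi]$ are extended evenly.

\begin{lem}\label{lem:design}
Let $b$ be a profile, $K\ge0$, $W\ge\pi^2$ and $\lambda=b^2/(2q_W)+K$. With constants that depend only on $b$ and $K$,
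\[
r_\lambda(\tau)\gtrsim L^2/T\quad\text{for }T\le\tau\le2T,\qquad\sum_{|\tau|\le2T}r_\lambda(\tau)\lesssim L^2 .
\]
\end{lem}

\begin{proof}
Let $a(\omega)=1-2/(3+s(\omega))$, which is increasing with values in $[1/3,1]$. From $1/q_W=(\omega+1/T)a$ and $b^2=\omega^{-2}+O(1/\omega)$, we get
\[
2\lambda=\frac a\omega+O\Big(1+\frac1{T\omega^2}\Big).
\]
Insert this into $-\log r_\lambda(\tau)=\int_0^\pi(1-\cos\tau\omega)\,2\lambda\dd\omega$, where $1\le\tau\le2T$. The error term contributes $O(1+\tau/T)=O(1)$, and so does the main term on $(0,1/\tau)$. By the second mean value theorem, $\int_{1/\tau}^\pi a\cos(\tau\omega)\,\omega^{-1}\dd\omega=O(1)$. Therefore,
\[
-\log r_\lambda(\tau)=\log\tau-\int_{1/\tau}^\pi\frac{2}{3+s}\frac{\mathrm d\omega}{\omega}+O(1).
\]
Replacing $\mathrm d\omega/\omega$ by $\mathrm ds=\mathrm d\omega/(\omega+1/T)$ changes the integral by at most $\tau/T$. Since $s(\pi)=L$, we obtain
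\[
r_\lambda(\tau)\asymp\frac{L^2}{\tau\,(3+\log(1+T/\tau))^2}.
\]
The first claim follows. For the second, the integers in $(2^{-j}T,2^{1-j}T]$ contribute $O(L^2/(1+j)^2)$ for each $j\ge0$.
\end{proof}

The converse has to cover every spectrum, including those with many narrow peaks. For this reason, the next lemma assumes no regularity of $\lambda$.

\begin{lem}\label{lem:fisher}
Let $b$ be a profile. For every even measurable $\lambda$ that is positive almost everywhere and satisfies $\int\omega^2\lambda<\infty$,
\[
\mathcal I(\lambda)\lesssim\exp\Big(\int_0^\pi\frac{b(\omega)^2}{2\lambda(\omega)}\dd\omega\Big),
\]
with a constant that depends only on $b$.
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $q$ be bounded above and away from zero, with $\int_0^\pi q=W$. Then $\Phi=(\rho/\pi)q\Sigma_e$ is admissible with covariance $\Sigma_e$, and
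\begin{equation}\label{eq:bplus}
\lambda=\frac{b_+^2}{2q},\qquad b_+(\omega)=\frac{\|\Sigma_e^{-1/2}G(\e^{i\omega})u\|}{2\sqrt\rho\,\sin(\omega/2)} .
\end{equation}
The function $b_+$ is a profile, because $G$ is rational with no poles on the unit circle. Take $q=q_W$, and let $c$ be the indicator of the integers in $[k^*+T,k^*+2T]$. On its support, $d_t\ge(T/2)\,r_\lambda(t-k^*)$. Lemma~\ref{lem:design} gives $c^\top d\gtrsim TL^2$ and $c^\top Rc\lesssim TL^2$. Hence
\begin{equation}\label{eq:lower}
\frac{(c^\top d)^2}{c^\top Rc}\gtrsim TL^2\asymp\e^W,
\end{equation}
and the claim follows from~\eqref{eq:bar} and~\eqref{eq:finite}.

(b) For $v\in\mathbb R^m$ with $v^\top G(1)u\neq0$, define the profile
\[
b_v(\omega)=\frac{|v^\top G(\e^{i\omega})u|}{2|v^\top G(1)u|\sin(\omega/2)} .
\]
The Cauchy-Schwarz inequality gives $|v^\top G(\e^{i\omega})u|^2\le\sigma(\omega)\,v^\top\Phi(\omega)v$. Since $\int_0^\pi v^\top\Phi v\dd\omega=\pi v^\top\Sigma_ev$, it follows that
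\begin{equation}\label{eq:budget}
\int_0^\pi\frac{b_v^2}{2\lambda}\dd\omega\le\frac{\pi^2\,v^\top\Sigma_ev}{(v^\top G(1)u)^2}.
\end{equation}
For $v=\Sigma_e^{-1}G(1)u$, the right-hand side is $W$, and Lemma~\ref{lem:fisher} applies.

(c) The first statement follows from (a) and (b). For a profile $b$ and an integer $\tau\ge1$, put $\ell_\tau=\int_0^\pi\kappa_\tau b\dd\omega$. By~\eqref{eq:mean}, $\ell_\tau=(4/\pi)\log\tau+O(1)$. Each $\ell_\tau$ is positive, so $\inf_\tau\ell_\tau>0$.

Take $b=b_v$ as in (b). Then~\eqref{eq:D},~\eqref{eq:budget} and the Cauchy-Schwarz inequality give $D(\tau)\ge\ell_\tau^2/W$, so that
\[
\frac{\tau^2}{\e^{D(\tau)}-1}\lesssim\frac{\e^{\pi\ell_\tau/2}}{\e^{\ell_\tau^2/W}-1}.
\]
If $\ell_\tau^2\ge W$, the right-hand side is at most $2\e^{\pi\ell_\tau/2-\ell_\tau^2/W}\le2\e^{\pi^2W/16}$. Otherwise it is $O(W\e^{\pi\sqrt W/2})$. In both cases, it is $O(\e^{\pi^2W/16})$.

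For the reverse inequality, take $b=b_+$ and $\tau=\lceil\e^{\pi^2W/16}\rceil$, and use $q=(W-1)\kappa_\tau b_+/\ell_\tau+1/\pi$ in~\eqref{eq:bplus}. Then $\ell_\tau=\pi W/4+O(1)$ and $D(\tau)\le\ell_\tau^2/(W-1)=\pi^2W/16+O(1)$. Thus $\B\ge\tau^2\e^{-D(\tau)}\gtrsim\e^{\pi^2W/16}$.
\end{proof}

Even with the noise that suits it best, the CR bound only certifies the optimal privacy raised to the power $\pi^2/16\approx0.617$. As the target variance grows, a defender who relies on it needs $16/\pi^2\approx1.62$ times the necessary noise power.

Part (a) also applies to attackers with arbitrary bias, if the worst change time is considered. Since $T^2\gtrsim\e^W$, every estimator has a mean squared error $\gtrsim\e^{\pi^2/\rho}$ at some change time in $[k^*,k^*+2T]$.

\subsection{Privacy-Utility Trade-off}

In a MIMO system, the noise may have to be chosen before the input direction is known. Let the loss of utility be the noise power $\E\|e_k\|^2=\tr\Sigma_e$, and let the defender choose both the spatial and the temporal correlation. The exponent of the trade-off then depends only on the Frobenius norm of the steady-state gain.

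\begin{thm}\label{thm:trade}
Let $G(1)\ne0$ and $P\ge m+\|G(1)\|_F^2$. With the supremum over admissible spectra, and constants that depend only on $(A,B,C)$,
\[
\sup_{\Phi:\ \tr\Sigma_e\le P}\ \inf_{\|u\|=1}\V\ \asymp\ \exp\Big(\frac{\pi^2P}{\|G(1)\|_F^2}\Big).
\]
This order is reached by $\Phi=I+\pi^{-1}q_W\,G(1)G(1)^\top$ with $W=\pi^2(P-m)/\|G(1)\|_F^2$.
\end{thm}

\begin{proof}
The stated spectrum has $\tr\Sigma_e=P$. It factors as $\Phi=HH^\top$, and $G(\e^{i\omega})u=H\xi$, where
\[
H=\begin{bmatrix}\sqrt{q_W/\pi}\,G(1)&I\end{bmatrix},\qquad
\xi=\begin{bmatrix}\sqrt{\pi/q_W}\,u\\ (G(\e^{i\omega})-G(1))u\end{bmatrix}.
\]
Since $H^\top\Phi^{-1}H$ is an orthogonal projection, $\sigma\le\|\xi\|^2\le\pi/q_W+O(\omega^2)$ uniformly over unit vectors $u$. Thus $\lambda\le\bar\lambda=b^2/(2q_W)+K$, where $b=1/(2\sin(\omega/2))$ and $K$ depends only on the system. The computation~\eqref{eq:lower} applies to $\bar\lambda$, so~\eqref{eq:mono} gives $\V\ge\mathcal I(\bar\lambda)\gtrsim\e^W$.

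Conversely, let $G(1)=\sum_js_jv_jw_j^\top$ be a singular value decomposition with all $s_j>0$. For any feasible spectrum, $\sum_jv_j^\top\Sigma_ev_j\le P$. Hence some $j$ satisfies $v_j^\top\Sigma_ev_j/s_j^2\le P/\|G(1)\|_F^2$. Apply~\eqref{eq:budget} and Lemma~\ref{lem:fisher} with $u=w_j$ and $v=v_j$. Only finitely many profiles occur, so the constant does not depend on $\Phi$.
\end{proof}

\section{Numerical Results}\label{sec:num}

Consider a system with $A=0$ and white noise. Then $D(\tau)=\rho|\tau|$ and $f$ is a Poisson kernel, so~\eqref{eq:exact} and~\eqref{eq:cr} become
\[
\V=\frac1{2\sinh^2(\rho/2)},\qquad\B=\max_{\tau\ge1}\frac{\tau^2}{\e^{\rho\tau}-1}.
\]
Table~\ref{tab:ex} evaluates these formulas. Their ratio is close to the limit $3.09$ from Proposition~\ref{prop:white} already at $\rho=1$. Doubling the power of white noise multiplies the privacy by about four, whereas doubling the power of optimally correlated noise squares it, up to a constant.

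\begin{table}[h]
\centering
\caption{White-noise values, in squared time steps, and the growth rates from Theorem~\ref{thm:main}(c). The last two columns omit constant factors, which have not been evaluated.}\label{tab:ex}
\medskip
\begin{tabular}{|c|c|c|c|c|}\hline
$\rho$&$\B$ (white)&$\V$ (white)&$\e^{\pi^4/(16\rho)}$&$\e^{\pi^2/\rho}$\\\hline
$1$&$0.626$&$1.84$&$4.4\cdot10^2$&$1.9\cdot10^4$\\
$0.5$&$2.58$&$7.84$&$1.9\cdot10^5$&$3.7\cdot10^8$\\
$0.25$&$10.3$&$31.8$&$3.8\cdot10^{10}$&$1.4\cdot10^{17}$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

For a stable system with admissible noise and a step that is visible in steady state, the minimum variance of an unbiased full-record estimator of the change time was expressed as a Fisher information. For $\rho\le1$, its largest value over all spectra with a given covariance was shown to be $\e^{\pi^2/\rho}$ up to constant factors. This is exponentially more than the CR bound can certify.

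The results have three limitations. First, the exponential guarantee uses a correlation time and a horizon of order $T$, which is itself exponential in $1/\rho$. Second, the estimator that attains the privacy in Definition~\ref{def:priv} depends on $k^*$. The upper bounds therefore do not limit the minimax error, which may be larger. Third, the optimality claims do not extend to non-Gaussian or nonstationary noise. These cases are left for future work.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $G(1)u\ne0$, the function $\sigma$ is bounded away from zero on some interval $|\omega|\le\omega_0\le\pi$. Restricting~\eqref{eq:D} to $|\omega|\le\omega_0/|\tau|$ gives $D(\tau)\gtrsim|\tau|$. Thus $r_\lambda$ decays exponentially and $f$ is real analytic. It is the density of $X_\lambda$ modulo $2\pi$ with respect to $\mathrm d\omega/2\pi$. The density associated with $\lambda/2$ is analytic for the same reason, so it has finitely many zeros. Its convolution with itself is $f$, which is therefore positive.

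Under the Fourier transform, $R$ acts on $\ell^2(\mathbb Z)$ as multiplication by $f$. It is thus bounded with a bounded inverse. Since $d\in\ell^2$, the supremum in~\eqref{eq:bar} equals $d^\top R^{-1}d$, which is~\eqref{eq:exact}. The inequality $\liminf\V_N\ge\V$ follows from~\eqref{eq:finite}.

Assume now the additional conditions. Then $\sum_{k\ge0}h_{k+1}\zeta^k=C(I-\zeta A)^{-1}Bu$ has no zeros or poles in $|\zeta|\le1$. B\'ezout's identity for its numerators gives a rational left inverse with no poles in that disc. Consequently, the matrix $H_N$ that maps $(v_l)_{l=0}^{N-1}$ to $(\sum_lh_{k-l}v_l)_{k=0}^N$ is bounded below uniformly in $N$. As $\Phi$ is bounded, $J_N=H_N^\top\Gamma_N^{-1}H_N\succeq\alpha I$ for some $\alpha>0$ that does not depend on $N$.

Write $R_N$ and $d_N$ for the finite-horizon versions of $R$ and $d$. We have $D_N(s,t)=\mathbf 1_{[s,t)}^\top J_N\mathbf 1_{[s,t)}$. Hence $R_N$ is the entrywise product of $(\e^{-\alpha|s-t|/2})_{s,t}$ and the Gaussian kernel matrix built from $J_N-\alpha I$. The first factor is at least $\tanh(\alpha/4)I$, by the minimum of its symbol. The second is positive semidefinite with unit diagonal. The Schur product theorem gives
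\[
R_N\succeq\tanh(\alpha/4)I,\qquad 0\le(R_N)_{st}\le\e^{-\alpha|s-t|/2}.
\]
Shift the indices so that $k^*=0$, and extend by zeros. The number $D_N(s,t)$ is the supremum of $2v^\top\delta-v^\top\Gamma_{\mathbb Z}v$ over $v$ supported on the observation window, so it tends to $D(s-t)$. By dominated convergence, $d_N$ and each row of $R_N$ converge in $\ell^2$ to their full-record versions. The vectors $c_N=R_N^{-1}d_N$ are bounded in $\ell^2$, and each weak limit point $c$ solves $Rc=d$. Therefore, $\V_N=c_N^\top d_N\to d^\top R^{-1}d=\V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:white}]
Write $r=r_\lambda$.

(a) The function $\sigma/\rho$ does not depend on the scaling. Its Fourier coefficients $\gamma_l$ decay exponentially and sum to one. By~\eqref{eq:D}, $D(\tau)=\rho\sum_l\max(|\tau|-|l|,0)\gamma_l$, and $D(\tau)>0$ for $\tau\ne0$. It follows that
\[
D(\tau)=\rho|\tau|+O(\rho),\qquad D(\tau)\gtrsim\rho|\tau|,\qquad D(\tau+1)-2D(\tau)+D(\tau-1)=2\rho\gamma_\tau .
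\]
The first two relations give the limit of $\rho^2\B$ after the substitution $x=\rho\tau$. By Riemann sums, they also give $\rho f(\rho x)\to f_0(x)=1/(x^2+1/4)$ and $\rho^2f'(\rho x)\to f_0'(x)$, locally uniformly. Since $\frac1{2\pi}\int_{\mathbb R}f_0'^2/f_0=2$, it remains to show that
\begin{equation}\label{eq:tail}
\rho^2\int_{K\rho<|\omega|\le\pi}\frac{f'^2}{f}\dd\omega\lesssim\frac1K\qquad\text{for }K\ge1,\ \rho\le1 .
\end{equation}
Let $Q=(1-\cos\omega)f$. Its Fourier coefficients are
\[
r(\tau)-\tfrac12\big(r(\tau+1)+r(\tau-1)\big)=r(\tau)\,O(\rho|\gamma_\tau|+\rho^2),
\]
so $\|Q''\|_\infty\lesssim1/\rho$. As $Q\ge0$, Taylor's formula gives $Q'^2\le2Q\|Q''\|_\infty$. From $f'/f=Q'/Q-\cot(\omega/2)$, we get
\[
\frac{f'^2}{f}\le\frac{2Q'^2}{(1-\cos\omega)Q}+\frac{8f}{\omega^2}\lesssim\frac{1/\rho+f}{\omega^2}.
\]
Integrating, and using $\int f=2\pi$, proves~\eqref{eq:tail}.

(b) Both $\bar y_k$ and $a_\tau$ decay exponentially, and $D(\tau)=2a_0-2a_\tau$. Hence $r(\tau)=\e^{-a_0}(1+\beta_\tau)$, where $\beta_\tau=\e^{a_\tau}-1$ decays exponentially. Since $a_0>0$,
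\[
\beta>\sum_\tau a_\tau=\Big\|\Sigma_e^{-1/2}\sum_k\bar y_k\Big\|^2\ge0 .
\]
Take $c_t=t-N/2$ for $0\le t\le N$ and $c_t=0$ otherwise. Then $\sum_tc_t=0$ and $\sum_tc_tc_{t+\tau}=N^3/12+O((1+|\tau|)N^2)$. Therefore,
\[
c^\top d=\e^{-a_0}N^3/12+O(N^2),\qquad c^\top Rc=\e^{-a_0}\beta N^3/12+O(N^2),
\]
and~\eqref{eq:finite} gives the bound on $\V_N^g$. Finally, let $h_j$ be the first nonzero term of $h$, so that $j\le n$ by the Cayley-Hamilton theorem. The sample at time $k^*+j$ alone gives $D_N(k^*,t)\ge h_j^\top\Sigma_e^{-1}h_j$ for all $t>k^*$. Thus $\B_N^g=O(N^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
All constants in this proof depend only on $b$. Put $q=b^2/(2\lambda)$, and assume that $W=\int_0^\pi q$ is finite. Let $\nu=\min(\lambda,2b)$. By~\eqref{eq:mono}, it suffices to show that $\mathcal I(\nu)\lesssim\e^W$. Since $\nu\lesssim1/|\omega|$, the variable $X=X_\nu$ is the absolutely convergent sum of the points of a Poisson process on $[-\pi,\pi]$ with intensity $\nu$. We will split its law according to the dyadic scale of the largest point.

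\emph{Step 1: estimates at each scale.} Let $z=2\nu+q-2b$. For every $\kappa\ge0$,
\begin{equation}\label{eq:point}
z\ge0,\qquad z+q\ge0.8\,b,\qquad2\kappa^2\nu+0.81\,q\ge(1.8\,\kappa-\tfrac14)\,b .
\end{equation}
Where $\nu=\lambda$, these follow from the inequality of arithmetic and geometric means, using $2\lambda q=b^2$ and $2\sqrt2-2>0.8$. Where $\nu=2b$, they follow from $z\ge2b$ and $4\kappa^2\ge2\kappa-1/4$.

For $j\ge0$, let $\epsilon_j=2^{-j}\pi$ and
\[
\Lambda_j=2\int_{\epsilon_j}^\pi\nu,\qquad
\Delta_j=\int_{\epsilon_j}^\pi z+\int_0^{\epsilon_j}q\ \ge0,\qquad
r_j(\tau)=\exp\Big(-\int_0^{\epsilon_j}\kappa_\tau^2\nu\Big).
\]
The definition of $z$ gives $\Lambda_j=\Delta_j-W+2\log(1/\epsilon_j)+O(1)$. Thus $\Lambda_j\to\infty$, and
\begin{equation}\label{eq:Lam}
\epsilon_j^{-2}\e^{-\Lambda_j}\asymp\e^{W-\Delta_j}.
\end{equation}
If $|\tau|\epsilon_j\ge1$, integrate the last inequality of~\eqref{eq:point} over $[1/|\tau|,\epsilon_j]$ with $\kappa=\kappa_\tau$. By~\eqref{eq:mean} and $7.2/\pi-1/4>2$, we get $-2\log r_j(\tau)\ge2\log(|\tau|\epsilon_j)-0.81\Delta_j-O(1)$. Since also $r_j\le1$,
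\begin{equation}\label{eq:S}
1\le S_j:=\sup_{\tau\in\mathbb Z}(1+|\tau|\epsilon_j)\,r_j(\tau)\lesssim\e^{0.405\Delta_j}.
\end{equation}
For $l<j$, the second inequality of~\eqref{eq:point} gives
\[
\Delta_l+\Delta_j\ge\int_{\epsilon_j}^{\epsilon_l}(q+z)\ge\frac{j-l}2-O(1).
\]
Hence at most $4x+O(1)$ indices satisfy $\Delta_j\le x$, and so
\begin{equation}\label{eq:sum}
\sum_{j\ge1}(1+\Delta_j)\,\e^{-0.095\Delta_j}\lesssim1 .
\end{equation}

\emph{Step 2: a lower bound on the law of $X$.} We claim that, for every $j$, as measures on $[-\pi,\pi]$,
\begin{equation}\label{eq:floor}
\mathbb P(X\in\mathrm dx)\gtrsim\frac{\e^{-\Lambda_j}}{(1+\Delta_j)^2}\,\frac{\mathrm dx}{\epsilon_j+|x|}.
\end{equation}
Fix $\epsilon\in\{\epsilon_0,\dots,\epsilon_j\}$. The function $\omega b(\omega)$ is continuous, has finitely many zeros, and exceeds $1/2$ on some interval $(0,\omega_0)$. Choose $c_0\in(0,1/2)$ so small that $\{\omega b<c_0\}$ has measure at most $\omega_0/24$. This set does not meet $(0,\omega_0)$, so its intersection with $(0,\epsilon]$ has measure at most $\epsilon/24$. On the rest of $(0,\epsilon]$, we have $b\ge c_0/\epsilon$.

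Next, $q\le z+2b$ implies $\int_{\epsilon/24}^\epsilon q\le\Delta_j+O(1)$. By Markov's inequality, $q\lesssim(1+\Delta_j)/\epsilon$ on $(\epsilon/24,\epsilon]$, outside a set of measure at most $\epsilon/24$. Recall that $\lambda=b^2/(2q)$ wherever $b>0$. We have thus found a symmetric set $\mathcal G\subset[-\epsilon,\epsilon]$, whose complement in this interval has measure at most $\epsilon/4$, on which
\[
\nu\ge\eta/\epsilon,\qquad\text{where }\eta\le1\text{ and }\eta\asymp1/(1+\Delta_j).
\]
For $|x|\le5\epsilon/4$, we have $(\mathbf 1_{\mathcal G}*\mathbf 1_{\mathcal G})(x)\ge2\epsilon-|x|-\epsilon/2\ge\epsilon/4$.

Write $X=X_1+X_2+X_3$ with independent terms, whose intensities are $\nu\mathbf 1_{|\omega|>\epsilon}$, $(\eta/\epsilon)\mathbf 1_{\mathcal G}$ and the remainder of $\nu$. They have the following properties.
\begin{itemize}
\item The first process has no points with probability at least $\e^{-\Lambda_j}$.
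\item Considering the event that the second process has exactly two points, the law of $X_2$ dominates the density $\frac12\e^{-2\eta}(\eta/\epsilon)^2\,\mathbf 1_{\mathcal G}*\mathbf 1_{\mathcal G}$. This density is $\gtrsim\eta^2/\epsilon$ on $|x|\le5\epsilon/4$.
\item The third intensity is supported on $[-\epsilon,\epsilon]$ and is at most $K/|\omega|$, for a constant $K\ge1$. Let $\theta=1/(16K)$. There are no points with $|\omega|>\theta\epsilon$ with probability at least $\theta^{2K}$. The absolute values of the other points have an expected sum of at most $\epsilon/8$. Hence $\mathbb P(|X_3|\le\epsilon/4)\ge\theta^{2K}/2$.
\end{itemize}
Together, these give $\mathbb P(X\in\mathrm dx)\gtrsim\e^{-\Lambda_j}\eta^2\epsilon^{-1}\mathrm dx$ on $[-\epsilon,\epsilon]$. Using, for each $x$, the smallest available $\epsilon\ge|x|$ proves~\eqref{eq:floor}.

\emph{Step 3: decomposition.} For $j\ge1$, let $\nu_j=\nu\mathbf 1_{\epsilon_j<|\omega|\le\epsilon_{j-1}}$ and $\hat\nu_j(\tau)=\int\nu_j(\omega)\e^{i\tau\omega}\dd\omega$, which is real. Then $\e^{-\Lambda_{j-1}}r_{j-1}=\e^{-\Lambda_j}r_j\e^{\hat\nu_j}$. Since $r_0=r_\nu$, $\Lambda_0=0$ and $\Lambda_j\to\infty$, telescoping gives
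\[
\tau r_\nu(\tau)=\sum_{j\ge1}w_j(\tau),\qquad w_j(\tau)=\e^{-\Lambda_j}\,\tau r_j(\tau)\big(\e^{\hat\nu_j(\tau)}-1\big).
\]
Let $\nabla$ denote the forward difference in $\tau$. We have $\nu_j\lesssim1/\epsilon_j$ and $|\hat\nu_j|\lesssim1$. Parseval's identity, applied to $\nu_j$ and $(\e^{i\omega}-1)\nu_j$, yields
\[
\|\e^{\hat\nu_j}-1\|_{\ell^2}\lesssim\epsilon_j^{-1/2},\qquad\|\nabla\e^{\hat\nu_j}\|_{\ell^2}\lesssim\epsilon_j^{1/2}.
\]
Furthermore, $|\nabla\log r_j|\le2\int_0^{\epsilon_j}\omega\nu\dd\omega\lesssim\epsilon_j$, so $|\nabla r_j|\lesssim\epsilon_jr_j$. It follows that
\[
|\tau r_j(\tau)|\le S_j/\epsilon_j,\qquad|\nabla(\tau r_j)|\le1+|\tau||\nabla r_j|\lesssim S_j .
\]
By the product rule for differences,
\[
\|w_j\|_{\ell^2}\lesssim\e^{-\Lambda_j}S_j\epsilon_j^{-3/2},\qquad\|\nabla w_j\|_{\ell^2}\lesssim\e^{-\Lambda_j}S_j\epsilon_j^{-1/2}.
\]
Let $F_j(x)=\sum_\tau w_j(\tau)\e^{i\tau x}$, as an element of $L^2$. On $[-\pi,\pi]$, we have $\epsilon_j+|x|\lesssim\epsilon_j+|\e^{ix}-1|^2/\epsilon_j$. Another use of Parseval's identity gives
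\begin{equation}\label{eq:F}
\int_{-\pi}^\pi|F_j|^2(\epsilon_j+|x|)\dd x\lesssim\e^{-2\Lambda_j}S_j^2\epsilon_j^{-2}.
\end{equation}

\emph{Step 4: summation.} Let $\varphi(x)=\sum c_\tau\e^{i\tau x}$ be a trigonometric polynomial. By~\eqref{eq:floor}, a nonzero $\varphi$ can be normalized so that $\E|\varphi(X)|^2=1$. The Cauchy-Schwarz inequality, followed by~\eqref{eq:floor} and~\eqref{eq:F}, and then by~\eqref{eq:Lam} and~\eqref{eq:S}, gives
\begin{align*}
\Big|\sum_\tau c_\tau w_j(\tau)\Big|=\frac1{2\pi}\Big|\int_{-\pi}^\pi\varphi\overline{F_j}\dd x\Big|
&\le\Big(\int_{-\pi}^\pi\frac{|\varphi|^2\dd x}{\epsilon_j+|x|}\Big)^{1/2}\Big(\int_{-\pi}^\pi|F_j|^2(\epsilon_j+|x|)\dd x\Big)^{1/2}\\
&\lesssim(1+\Delta_j)\,\e^{-\Lambda_j/2}\epsilon_j^{-1}S_j\\
&\lesssim\e^{W/2}(1+\Delta_j)\,\e^{-0.095\Delta_j}.
\end{align*}
Finally, $|\E\varphi'(X)|=|\sum_\tau c_\tau\tau r_\nu(\tau)|$. Summing over $j$ and using~\eqref{eq:sum}, we obtain $|\E\varphi'(X)|\lesssim\e^{W/2}$. Hence $\mathcal I(\nu)\lesssim\e^W$.
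\end{proof}

\end{document}
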